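# Nearly Minimax Safety from Roll-Outs in Learning Model Predictive Control for Linear Systems with a Fixed Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that a Learning Model Predictive Controller (LMPC) built from $R$ noisy roll-outs violates a constraint or costs more than the worst stored roll-out. The system is linear and known, and the state dimension $n$ is fixed. The disturbances are i.i.d., with a known log-concave density that is bounded above and below on a convex body. The cost and the compact constraint sets are convex, and the constraints may be unknown. The roll-outs share their initial state and may come from any safe policy. We prove that the failure probability is at most $R^{-\alpha+o(1)}$ for each task duration, where $\alpha$ is the exponent with which the convex hull of $R$ disturbances captures a new one. For polytopic disturbance sets, $\alpha=1$ in every dimension. No method that is not told the constraints has a better exponent. For uniform noise on a box, $n\ge3$, and durations between $\sqrt{\log R}$ and a fixed power of $\log R$, the minimax probability of a violation is $R^{-1}\exp((\log R)^{1/2+o(1)})$.

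## I. Introduction

A controller that repeats a task can reuse the trajectories it has recorded. LMPC turns them into a safe set and a value function, which serve as terminal constraint and terminal cost [2]. Rosolia and Borrelli [1] extended this strategy to linear systems with additive disturbances. They proved safety and non-increasing worst-case cost for exact robust reachable sets, and then replaced those sets with convex hulls of $R$ roll-outs. They observed numerically that the resulting errors become rarer as $R$ grows, described one error probability as inversely proportional to $R$, and left probability bounds as an open problem.

Later LMPC schemes for uncertain systems obtain their guarantees from sets that are invariant by construction [3]–[5]. These constructions use the constraint sets and the whole disturbance support. They do not determine how much safety the recorded states and inputs can certify.

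Convex hulls of samples have been studied in reachability analysis and stochastic geometry. The authors of [6] bound their Hausdorff error for Lipschitz maps. For a bounded density with bounded support, a new sample misses the hull with probability $O(R^{-2/(n+1)})$ [7]. Such results describe another run of the policy that produced the data. An LMPC applies different inputs, so its states have a different distribution.

Learning from recorded trajectories is also the subject of imitation learning. Guarantees for continuous systems typically restrict the policy class and require stability [8], and errors can compound exponentially with the duration [9]. Knowledge of the dynamics is known to help in finite models [10]. The closest formulation is [11], where unknown constraints are respected by staying in the convex hull of demonstrations. There the constraints bound expectations, whereas ours must hold along each trajectory.

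In this work we keep the sampled convex hulls of [1] and equip them with a different Q-function. We assume a known linear model, a common initial state, a convex cost, compact convex constraints, and a known log-concave disturbance density bounded above and below on a convex body. The demonstrating policy needs no regularity. For fixed $n$ we show the following.

*i)* The Q-function certifies the probability that the LMPC is safe and costs no more than the worst stored roll-out, for every prediction horizon (Theorem 1).

*ii)* If the roll-outs are safe, the certified failure probability is $O(R^{-\lambda})$ with high confidence for every $\lambda<\alpha$. For each $\lambda$, the constant is polynomial in the duration $T$. Failed roll-outs may be discarded, at a quantified price (Theorems 2 and 3).

*iii)* The exponent $\alpha$ is optimal when the constraints are unknown (Theorem 4).

*iv)* For polytopic disturbance sets the bound is $R^{-1}\exp(O(\sqrt{\log R\,\log(T\log R)}))$. For uniform noise on a box, $n\ge3$, $T\ge\sqrt{\log R}$ and unknown constraints, a factor $\exp(\Omega(\sqrt{\log R}))$ cannot be avoided (Theorems 3 and 5).

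These rates do not follow from coverage of the demonstrating policy's states. That policy can leave its own sampled hulls with probability of order $R^{-2n/(3n-1)}$ (Remark 1). The LMPC does better because it can average stored inputs and move to the interior of the data.

## II. Problem Definition

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=x_S, \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^d$. The task is to satisfy
$$(x_k,u_k)\in\mathcal Z_k\quad(0\le k<T),\qquad x_T\in\mathcal O. \tag{2}$$
The cost accumulated before time $k$ is $c_k=\sum_{t<k}h(x_t,u_t)$. In [1], $\mathcal Z_k=\mathcal X\times\mathcal U$, and a linear feedback keeps the state in $\mathcal O$ afterwards.

**Assumption 1.** The sets $\mathcal Z_k$ and $\mathcal O$ are compact and convex, and $h:\mathbb R^{n+d}\to\mathbb R$ is convex. The number $D\ge2$ satisfies $\|Ax+Bu\|_2\le D$ on every $\mathcal Z_k$.

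**Assumption 2.** The $w_k$ are i.i.d. with a log-concave density $p$. Its support $\mathcal W$ is compact and convex with nonempty interior, and $0<p_{\min}\le p\le p_{\max}$ on $\mathcal W$.

This includes the uniform distribution on a box used in [1]. The letter $C$ denotes constants that depend only on $n,\mathcal W,p_{\min},p_{\max}$ and may change between occurrences.

**Assumption 3.** The data are $R$ independent roll-outs $(x_k^i,u_k^i)$ of (1), generated by causal policies. The policies may be randomized and history dependent.

We discard a set $F$ of roll-outs that contains all those violating (2). It may contain others, for instance the most expensive ones. The set $I$ of retained roll-outs is assumed nonempty, and $J=\max_{i\in I}c_T^i$. A new run *fails* if it violates (2) or if $c_T>J$.

The rates depend on the half-space depth of the disturbance,
$$v(w)=\inf\{P(H): H\ni w\text{ is a closed half-space}\},$$
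where $P$ is the law of $w_k$. Define
$$\alpha=\liminf_{t\downarrow0}\frac{\log P(v\le t)}{\log t}.$$
Bárány and Larman [12] showed that the convex hull of $R$ uniform samples from $\mathcal W$ misses a new sample with probability of order $P(v\le1/R)$. Their volume estimates give $2/(n+1)\le\alpha\le1$, with $\alpha=2/(n+1)$ for ellipsoids. For polytopes they give
$$P(v\le t)\le Ct\log^{n-1}(e/t),\qquad 0<t\le1, \tag{3}$$
so $\alpha=1$. The volume estimates carry over to Assumption 2, because $P$ and volume differ by bounded factors on $\mathcal W$.

Finally, fix $p$ and $D$. A *learner* receives $A,B,h,p,x_S$ and the roll-outs, and returns a causal controller. It is not given the sets in (2). The minimax risk $\varepsilon^*(R,T)$ is the infimum over learners of the worst-case probability, over the data and a new run, of violating (2). The worst case ranges over all problems satisfying Assumption 1, with any input dimension, and all demonstrating policies that satisfy (2) for every disturbance sequence.

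## III. Learning Model Predictive Control

We describe one policy update and omit the iteration index.

### A. Safe Set

For an augmented state $z=(x,c)\in\mathbb R^{n+1}$, define the nominal successor
$$y(z,u)=(Ax+Bu,\ c+h(x,u)).$$
We write $y+w$ for $y+(w,0)$. Thus $z_{k+1}^i=y_k^i+w_k^i$, where $y_k^i=y(z_k^i,u_k^i)$. We also write $(x,c)\preceq(x',c')$ if $x=x'$ and $c\le c'$.

The convex safe set at time $k$ is
$$\mathcal{CS}_k=\{z: z\preceq\bar z\text{ for some }\bar z\in\operatorname{conv}\{z_k^i:i\in I\}\}.$$
Its projection on the state is the sampled reachable set of [1].

A *data polytope* at time $k<T$ is a nonempty intersection of one or more sets
$$\operatorname{conv}\{(z_k^i,y_k^i):i\in S\},\qquad S\subseteq I.$$
The *nodes* $(z_a,y_a)$ at time $k$ are the vertices of all data polytopes. They include the stored pairs and certain convex combinations of them.

There are at most $R^{(2n+3)^2}$ nodes. Indeed, a vertex of an intersection of polytopes is the only common point of the affine hulls of their smallest faces containing it. At most $2n+2$ of these affine hulls determine it, and each is spanned by at most $2n+3$ stored pairs.

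### B. Q-function

Let $Q_T=0$ on $\mathcal{CS}_T$ and $Q_T=+\infty$ elsewhere. For $k=T-1,\dots,0$, define
$$\Psi_k(y)=-\log\mathbb E\,e^{-Q_{k+1}(y+w)},$$
$$Q_k(z)=\min\Big\{\sum_a\mu_a\Psi_k(y_a):\ \mu\ge0,\ \sum_a\mu_a=1,\ z\preceq\sum_a\mu_az_a\Big\}. \tag{4}$$
The sums run over the nodes at time $k$ with $\Psi_k(y_a)<\infty$, and $\min\emptyset=+\infty$. Each label $\Psi_k(y_a)$ is an $n$-dimensional integral, and (4) is a linear program.

The function $Q_k$ is nonnegative, closed, convex and nondecreasing in $c$. Prékopa's theorem [13] states that integrating a log-concave function over some of its variables leaves a log-concave function. Hence $\Psi_k$ is convex, and it is also nondecreasing in $c$. This use of log-concavity is familiar from stochastic reachability [14].

**Proposition 1.** Let Assumptions 1–2 hold. If $k<T$ and $Q_k(z)<\infty$ at $z=(x,c)$, there is an input $u$ with
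$$(x,u)\in\operatorname{conv}\{(x_k^i,u_k^i):i\in I\},\qquad \Psi_k(y(z,u))\le Q_k(z).$$

*Proof.* Let $\mu$ solve (4). Write $\sum_a\mu_a(z_a,y_a)$ as a convex combination $\sum_{i\in I}\nu_i(z_k^i,y_k^i)$, and put $u=\sum_i\nu_iu_k^i$. Linearity of (1) and convexity of $h$ give $y(z,u)\preceq\sum_a\mu_ay_a$. Monotonicity and convexity of $\Psi_k$ complete the proof. ∎

### C. Controller Design

Choose compact convex sets $\hat{\mathcal Z}_k$ with
$$\operatorname{conv}\{(x_k^i,u_k^i):i\in I\}\subseteq\hat{\mathcal Z}_k\subseteq\mathcal Z_k.$$
The smallest choice requires no knowledge of the constraints.

Fix a prediction horizon $N\ge1$. At time $t$, with $t'=\min\{t+N,T\}$, the LMPC solves
$$V_t(z_t)=\max_{\text{feedback policies}}\ \mathbb E\Big[e^{-Q_{t'}(z_{t'})}\prod_{k=t}^{t'-1}\mathbf 1\{(x_k,u_k)\in\hat{\mathcal Z}_k\}\Big] \tag{5}$$
and applies the first input.

### D. Properties

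Let $z_0=(x_S,0)$ and define the certificate
$$\hat\varepsilon=1-e^{-Q_0(z_0)}.$$

**Theorem 1.** Let Assumptions 1–2 hold. For every data set and every $N\ge1$, a new run of the LMPC (5) fails with probability at most $\hat\varepsilon$.

*Proof.* Define the monotone operator
$$(\mathcal T_kV)(z)=\max\{\mathbb E\,V(y(z,u)+w):(x,u)\in\hat{\mathcal Z}_k\},$$
with value zero if no input is feasible. It preserves upper semicontinuous functions with values in $[0,1]$, and measurable maximizers exist by compactness.

Proposition 1 gives $e^{-Q_k}\le\mathcal T_ke^{-Q_{k+1}}$. Since $V_t=\mathcal T_t\cdots\mathcal T_{t'-1}e^{-Q_{t'}}$, it follows that
$$V_0\ge e^{-Q_0},\qquad \mathcal T_{t+1}\cdots\mathcal T_{t'-1}e^{-Q_{t'}}\le V_{t+1},$$
where $V_T=e^{-Q_T}$. In closed loop we therefore have
$$V_t(z_t)\le\mathbb E\big[\mathbf 1\{(x_t,u_t)\in\hat{\mathcal Z}_t\}V_{t+1}(z_{t+1})\mid z_0,\dots,z_t\big].$$
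Iterating shows that, with probability at least $e^{-Q_0(z_0)}$, all stage constraints hold and $z_T\in\mathcal{CS}_T$. The last inclusion implies $x_T\in\mathcal O$ and $c_T\le J$. ∎

## IV. Probability Bounds

We now bound $\hat\varepsilon$. Assumptions 1–3 hold throughout this section.

The proof combines two estimates. First, a point deep inside the data remains inside after a disturbance $w$, but its depth is multiplied by a factor of order $v(w)$. These losses are exponential in $T$, so we accept them only while the disturbances fall in a thin boundary layer of $\mathcal W$. Second, after a disturbance outside that layer, we restart from the center of a nearby block of stored states. This loses only a factor $1+O(1/T)$.

Fix $\lambda\in(0,1)$, $\eta>0$ and a confidence parameter $\beta\in(0,1)$. Put $q=1/\lambda$ and $\delta=1/(2T)$. Let $\mathcal W_\eta$ be the convex, possibly empty, set of centers of closed balls of radius $\eta$ contained in $\mathcal W$. Define
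$$f_k=1-e^{-Q_k},\qquad g_k(y)=\mathbb Ef_{k+1}(y+w)=1-e^{-\Psi_k(y)},$$
$$b_k(y)=\mathbb E\big[\mathbf 1\{w\in\mathcal W_\eta\}f_{k+1}(y+w)\big].$$
The function $f_k$ is quasiconvex. So is $b_k$, because $P(\mathcal W_\eta)-b_k$ is log-concave by Prékopa's theorem.

For the analysis only, once a roll-out has $(x_k^i,u_k^i)\notin\mathcal Z_k$, we set $y_t^i=0$ for all $t\ge k$. We continue it by $z_{t+1}^i=y_t^i+w_t^i$ with independent disturbances. The state component of every $y_k^i$ then has norm at most $D$.

### A. Sample-Based Convex Safe Set

Let $G$ be a set of indices and $m>0$. A point *has depth $m$* in $(z_k^i)_{i\in G}$ if every closed half-space containing it contains $z_k^i$ for at least $m$ indices $i\in G\cap I$. By separation, this holds exactly when the point stays in the convex hull after any fewer than $m$ of the indices in $G\cap I$ are deleted. Depth in $(y_k^i)_{i\in G}$ is defined in the same way. This is Tukey's depth; see [15] for its relation to random convex hulls.

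**Lemma 1.** If $k<T$ and $z$ has depth $m$ in $(z_k^i)_{i\in G}$, then $f_k(z)\le g_k(y)$ for some $y$ of depth $m/(n+2)$ in $(y_k^i)_{i\in G}$.

*Proof.* We adapt the usual proof of the centerpoint theorem [16]. For $|E|<m/(n+2)$, let
$$\mathcal P_E=\operatorname{conv}\{(z_k^i,y_k^i):i\in(G\cap I)\setminus E\}.$$
The sections $\{y:(z,y)\in\mathcal P_E\}$ are convex subsets of $\mathbb R^{n+1}$. Any $n+2$ of them intersect, because together they delete fewer than $m$ indices. By Helly's theorem they all intersect.

Thus the data polytope $\bigcap_E\mathcal P_E$ contains a point with first component $z$. Writing that point as a convex combination of vertices in (4) gives $f_k(z)\le g_k(y_a)$ for some vertex $(z_a,y_a)$. Since this vertex lies in every $\mathcal P_E$, the point $y_a$ has the required depth. ∎

Next we group the roll-outs. Put
$$\rho=\frac{\delta\min\{\eta,1\}}{\max\{1,\log_2(p_{\max}/p_{\min})\}}.$$
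Partition $\mathbb R^n$ into half-open cubes of diameter $\rho$. A *cell* is a cube that meets $\{\|x\|_2\le D\}+\mathcal W$. For $\eta\le1$, the number $s$ of cells satisfies
$$s\le C(DT/\eta)^n. \tag{6}$$

At each time $1\le k<T$ and in each cell, list all indices $i$, retained or not, whose state $x_k^i$ lies in the cell. Order them by decreasing $c_k^i$, breaking ties by index. Cut the list into consecutive *blocks* of sizes $\lceil(1+\delta)^j/\delta\rceil$, $j=0,1,\dots$, where the last block may be incomplete. Each block is at most $1+2\delta$ times as large as its predecessor, and a cell has at most $(1+2\log R)/\delta$ blocks.

A *group* is either a block, formed at its time $k$, or the set of all indices, formed at time $0$. There are at most $RT$ groups.

**Lemma 2.** There is $\ell=C\log(2RT/\beta)\ge1+2\log R$ for which each of the following statements holds with probability at least $1-\beta/2$. For (b), assume $s\le R$.

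(a) For every $k<T$, every group $G$ formed by time $k$, and all closed half-spaces $H\subset\mathbb R^{n+1}$ and $H'\subset\mathbb R^n$, the set $S=\{i\in G:y_k^i\in H\}$ satisfies
$$|S|P(H')\ge\ell\quad\Longrightarrow\quad\#\{i\in S:w_k^i\in H'\}\ge|S|P(H')/2.$$

(b) For every $k<T$, every cell $X$ and every upward closed set $U\subseteq\mathbb R$,
$$\sum_iP\{w:y_k^i+w\in X\times U\}\le(1+\delta)\,\#\{i:z_{k+1}^i\in X\times U\}+\ell/\delta.$$

*Proof.* Condition on all roll-outs up to the choice of the inputs at time $k$. The points $y_k^i$ and the groups formed by time $k$ are then fixed, and the $w_k^i$ are i.i.d.

(a) The relative Vapnik–Chervonenkis inequality [17], applied to half-spaces of $\mathbb R^n$, states that the empirical measure $P_M$ of $M$ samples satisfies
$$\Pr\big(\exists H':P(H')-P_M(H')>t\sqrt{P(H')}\big)\le4(2M+1)^{n+1}e^{-Mt^2/4}.$$
Take $M=|S|$ and $t^2=\ell/(4M)$. The implication then fails for a given $S$ with probability at most $4(2R+1)^{n+1}e^{-\ell/16}$. Each group has at most $(R+1)^{n+2}$ sets $S$, so a union bound suffices.

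(b) Let $\bar Y$ be the left side and $Y$ the count on the right. The count is a sum of independent indicators with mean $\bar Y$, so
$$\mathbb E\exp\big((1-e^{-\delta})\bar Y-\delta Y\big)\le1.$$
Since $1-e^{-\delta}\ge\delta/(1+\delta)$, the claimed inequality fails with probability at most $e^{-\ell/2}$. The costs $c_{k+1}^i$ are fixed, so at most $R+1$ choices of $U$ matter. Take a union bound over these choices, the cells and the times. ∎

Neither event depends on $F$. For a group $G$, put
$$\|b_k\|_G=\Big(\sum_{i\in G}b_k(y_k^i)^q\Big)^\lambda,\qquad \|b_T\|_G=0,\qquad m_G=\ell+4|G\cap F|.$$
We omit the subscript of the norm when $G$ contains all indices. We consider only parameters for which
$$\kappa=(4n+8)\,\mathbb E\big[v(w)^{-\lambda}\mathbf 1\{w\notin\mathcal W_\eta\}\big]$$
is finite, and we set
$$\Gamma_k(G)=\sum_{t=k}^T\kappa^{t-k}\big(m_G^\lambda+\|b_t\|_G\big).$$

**Lemma 3.** Suppose event (a) holds. Let $G$ be formed by time $k<T$, and let $y$ have depth $m$ in $(y_k^i)_{i\in G}$. Then
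$$g_k(y)-b_k(y)\le\kappa m^{-\lambda}\Gamma_{k+1}(G),\qquad g_k(y)\le m^{-\lambda}\Gamma_k(G).$$

*Proof.* We use backward induction on $k$, and first show that
$$f_{k+1}(y+w)\le(4n+8)(mv(w))^{-\lambda}\Gamma_{k+1}(G). \tag{7}$$
If $mv(w)<m_G$, the right side is at least one.

Otherwise, take any nonzero $\theta=(\theta_x,\theta_c)$. At least $m$ indices in $G$ satisfy $\theta^\top y_k^i\ge\theta^\top y$. By (a), at least $mv(w)/2$ of these also satisfy $\theta_x^\top w_k^i\ge\theta_x^\top w$; this is immediate when $\theta_x=0$. At most $mv(w)/4$ of them are discarded. Hence $y+w$ has depth $mv(w)/4$ in $(z_{k+1}^i)_{i\in G}$.

If $k+1=T$, this gives $f_T(y+w)=0$. If $k+1<T$, Lemma 1 and the induction hypothesis give (7). Integrating (7) over $w\notin\mathcal W_\eta$ proves the first claim.

At least $m$ indices in $G$ have $b_k(y_k^i)\ge b_k(y)$. Otherwise $y$ would lie in the convex hull of points with smaller values of $b_k$, contradicting quasiconvexity. Thus $b_k(y)\le m^{-\lambda}\|b_k\|_G$, and the second claim follows. ∎

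### B. Sample-Based Q-function

It remains to bound $\|b_k\|$. For $1\le k\le T$, let
$$\varphi_k^i=\inf\{f_k(x,c_k^i):x\text{ lies in the cell of }x_k^i\},$$
and let $\|\varphi_k\|$ be the $\ell_q$ norm of this vector. Set
$$\Lambda=(s\ell^2/\delta+|F|)^\lambda,\qquad M_k=\max_{t\ge k}\|b_t\|.$$

**Lemma 4.** If event (b) holds, then for $0\le k<T$,
$$\|b_k\|\le(1+\delta)^2\|\varphi_{k+1}\|+2\Lambda.$$

*Proof.* We first show that every closed convex $K\subseteq\mathbb R^n$ satisfies
$$P(\mathcal W_\eta\setminus K)\le(1+\delta)P\{w:\operatorname{dist}(w,K)>\rho\}. \tag{8}$$
This is trivial for $K=\emptyset$. Otherwise define, for $w\notin K$,
$$\Phi(w)=w+\rho\nabla\operatorname{dist}(w,K).$$
This map increases the distance to $K$ by $\rho$. The gradient of a convex function is monotone, so $\|\Phi(w)-\Phi(w')\|_2\ge\|w-w'\|_2$. Hence $\Phi$ is injective and does not decrease volumes.

If $w\in\mathcal W_\eta$, the segment of length $\eta$ from $w$ through $\Phi(w)$ lies in $\mathcal W$. Log-concavity and the choice of $\rho$ give
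$$p(\Phi(w))\ge(p_{\min}/p_{\max})^{\rho/\eta}p(w)\ge2^{-\delta}p(w)\ge p(w)/(1+\delta).$$
This proves (8).

Now fix $\tau\in[0,1)$ and let $K_c=\{x:f_{k+1}(x,c)^q\le\tau\}$. These sets are closed and convex, and they shrink as $c$ grows. For each cell $X$, the set $U_X=\{c:X\cap K_c=\emptyset\}$ is therefore upward closed. A point at distance greater than $\rho$ from $K_c$ lies in a cube that misses $K_c$. Applying (8) to translates of the sets $K_{c_{k+1}^i}$, and then applying (b), gives
$$\begin{aligned}
\sum_iP\{w\in\mathcal W_\eta:f_{k+1}(y_k^i+w)^q>\tau\}
&\le(1+\delta)\sum_X\sum_iP\{w:y_k^i+w\in X\times U_X\}\\
&\le(1+\delta)^2\,\#\{i:(\varphi_{k+1}^i)^q\ge\tau\}+2s\ell/\delta.
\end{aligned}$$
Integrate over $\tau$ and use Jensen's inequality to obtain
$$\|b_k\|^q\le(1+\delta)^2\|\varphi_{k+1}\|^q+2s\ell/\delta.$$
Taking $q$th roots finishes the proof. ∎

**Lemma 5.** If event (a) holds and $\kappa\le\delta^2/(4n+6)$, then for $1\le k<T$,
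$$\|\varphi_k\|\le\Lambda+(1+2\delta)(1+3\delta)(M_k+4\Lambda).$$

*Proof.* Let $G$ be a complete block at time $k$. Give each retained $i\in G$ the value $b_k(y_k^i)$, and each discarded index the value $1$. Let $G'$ consist of $\lceil\delta|G|\rceil$ indices with the smallest values, and let $\tau$ be the largest value in $G'$. At least $(1-\delta)|G|$ values are at least $\tau$, so
$$|G|^\lambda\tau\le(1+2\delta)\big(\|b_k\|_G+m_G^\lambda\big). \tag{9}$$

We claim that every index $i$ in the block following $G$ satisfies
$$\varphi_k^i\le\tau+\kappa\Big(\frac{\delta|G|}{2n+3}\Big)^{-\lambda}\Gamma_{k+1}(G). \tag{10}$$
This is clear if $\tau=1$. Otherwise $G'\subseteq I$. The centerpoint theorem [16] states that $M$ points in $\mathbb R^r$ admit a point of depth $M/(r+1)$. Hence the points of depth $|G'|/(2n+3)$ among the pairs $(z_k^j,y_k^j)$, $j\in G'$, form a data polytope. Let $(z,y)$ be one of its vertices.

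The state component of $z$ lies in the cell of $G$. By the ordering of the blocks, its cost component is at least $c_k^i$. Since $(z,y)$ is a node,
$$\varphi_k^i\le f_k(z)\le g_k(y).$$
Quasiconvexity gives $b_k(y)\le\tau$. Moreover, $y$ has depth $\delta|G|/(2n+3)$ in $(y_k^j)_{j\in G}$. The first claim of Lemma 3 now gives (10).

By (9) and (10), $|G|^\lambda\varphi_k^i\le Y_G$, where
$$Y_G=(1+2\delta)\big(\|b_k\|_G+m_G^\lambda\big)+\tfrac\delta2\Gamma_{k+1}(G).$$
The first blocks of all cells contain at most $s/\delta\le\Lambda^q$ indices in total. The block following $G$ has at most $(1+2\delta)|G|$ indices. Therefore
$$\|\varphi_k\|\le\Lambda+(1+2\delta)\Big(\sum_GY_G^q\Big)^\lambda.$$

The blocks at time $k$ are disjoint, and there are at most $s\ell/\delta$ of them. Thus $\sum_Gm_G\le4\Lambda^q$, and $\sum_G\|b_t\|_G^q\le M_k^q$ for $t\ge k$. Minkowski's inequality and $\kappa\le1/2$ give
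$$\Big(\sum_G\Gamma_{k+1}(G)^q\Big)^\lambda\le2(M_k+4\Lambda),\qquad
\Big(\sum_GY_G^q\Big)^\lambda\le(1+3\delta)(M_k+4\Lambda).$$
The claim follows. ∎

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that $\lambda\in(0,1)$ and $\eta\in(0,1]$ satisfy
$$\mathbb E\big[v(w)^{-\lambda}\mathbf 1\{w\notin\mathcal W_\eta\}\big]\le\big(8(n+2)T\big)^{-2}. \tag{11}$$
With probability at least $1-\beta$ over the data, simultaneously for all admissible $F$,
$$\hat\varepsilon\le CT\left(\frac{|F|+T(DT/\eta)^n\log^2(2RT/\beta)}{R}\right)^{\lambda}. \tag{12}$$

*Proof.* We may assume $s\le R$ and $|F|\le R/2$, since otherwise the right side is at least one for large $C$. Suppose both events of Lemma 2 hold. Condition (11) gives $\kappa\le\delta^2/(4n+8)$.

For retained roll-outs $\varphi_T^i=0$, so $\|\varphi_T\|\le\Lambda$. Lemmas 4 and 5 give
$$M_{T-1}\le C\Lambda,\qquad M_{k-1}\le e^{7\delta}M_k+C\Lambda\quad(1\le k<T).$$
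Since $\delta=1/(2T)$, we obtain $M_0\le CT\Lambda$.

All roll-outs start at $z_0$, which therefore has depth $R/2$ in the group $G_0$ of all indices. Lemmas 1 and 3 give
$$\hat\varepsilon=f_0(z_0)\le(2n+4)R^{-\lambda}\Gamma_0(G_0). \tag{13}$$
Finally, $\Gamma_0(G_0)\le2(4\Lambda+M_0)\le CT\Lambda$. Substituting (6) yields (12). ∎

The controller does not depend on $\lambda$ or $\eta$, and the bound does not depend on the input dimension.

## V. Results

We now optimize (12) and compare it with lower bounds that apply to every learner.

### A. Rates

**Theorem 3.** Under Assumptions 1–3, each of the following bounds holds with probability at least $1-\beta$, simultaneously for all admissible $F$.

*i)* For each $\lambda\in(0,\alpha)$, with $C_\lambda$ depending only on $\lambda$ and the disturbance law,
$$\hat\varepsilon\le(2T)^{C_\lambda}\left(\frac{|F|+D^n\log^2(2R/\beta)}{R}\right)^\lambda.$$

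*ii)* If $\mathcal W$ is a polytope and $R\ge16$,
$$\hat\varepsilon\le\frac{|F|+D^n\log^2(e/\beta)}{R}\,
\exp\Big(C\min\Big\{T\log\log R,\ \sqrt{\log R\,\log(T\log R)}\Big\}\Big).$$

*Proof.* If $\mathcal W$ contains a ball of radius $r>\eta$, then $\mathcal W_\eta$ contains a copy of $\mathcal W$ scaled by $1-\eta/r$. Hence $P(w\notin\mathcal W_\eta)\le C\eta$. For $\lambda<\lambda'$, Hölder's inequality gives
$$\mathbb E\big[v^{-\lambda}\mathbf 1\{w\notin\mathcal W_\eta\}\big]\le(\mathbb Ev^{-\lambda'})^{\lambda/\lambda'}(C\eta)^{1-\lambda/\lambda'}. \tag{14}$$
The moment on the right is finite for $\lambda'<\alpha$. So (11) holds with $1/\eta$ a fixed power of $2T$, which proves *i)*.

For a polytope and $0<\omega<1$, (3) gives
$$\mathbb Ev^{-(1-\omega)}\le1+C\int_0^\infty(1+t)^{n-1}e^{-\omega t}\,dt\le C\omega^{-n}. \tag{15}$$
Put $\omega=\sqrt{\log(T\log R)/\log R}$. If $\omega>1/4$, the bound with the square root is trivial. Otherwise take $\lambda=1-2\omega$ and $\lambda'=1-\omega$. By (14) and (15), condition (11) holds with
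$$\eta=(CT^2\omega^{-n})^{-1/\omega}.$$
Theorem 2 then gives
$$\hat\varepsilon\le CTR^{-1+2\omega}\big(|F|+T(DT/\eta)^n\log^2(2RT/\beta)\big).$$
Each of $\omega\log R$, $\log(1/\eta)$ and $\log(T\log R)$ is at most $C\sqrt{\log R\,\log(T\log R)}$. This proves the bound with the square root.

For the other term in the minimum, take $\lambda=1-1/\log R$ and $\eta$ so large that $\mathcal W_\eta=\emptyset$. Then $b_k=0$, and $1\le\kappa\le C\log^nR$ by (15). Inequality (13) uses only event (a) and $|F|\le R/2$, and it gives
$$\hat\varepsilon\le C(T+1)\kappa^T(\ell+4|F|)/R.$$
This is the required bound. ∎

### B. Lower Bounds

Both constructions hide independent signs in the constraints. A roll-out reveals a sign only on a rare event, and a new run needs that sign on the same event.

**Theorem 4.** Under Assumption 2, for $T\ge2$,
$$\varepsilon^*(R,T)\ge\tfrac18P\big(v<\tfrac1{2R}\big).$$
Consequently, for every fixed $T\ge2$,
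$$\liminf_{R\to\infty}\frac{\log(1/\varepsilon^*(R,T))}{\log R}=\alpha.$$

*Proof.* The set $\{v<1/(2R)\}$ is covered by open half-spaces of probability less than $1/(2R)$. Countably many suffice. Hence finitely many of them,
$$H_a=\{x:\theta_a^\top x>t_a\},\qquad a=1,\dots,d,$$
cover at least half of its probability. Scale the inequalities so that $\theta_a^\top x-t_a\le1$ on $\mathcal W$.

Take $A=0$, $B=0$ and $h=0$, so that $x_1=w_0$. For independent uniform signs $\sigma_a$, let
$$\mathcal Z_1=\{(x,u):x\in\mathcal W,\ \|u\|_\infty\le1,\ \sigma_au^{(a)}\ge\theta_a^\top x-t_a\text{ for all }a\}.$$
The other constraint sets are large boxes. The demonstrating policy applies $u^{(a)}=\sigma_a(\theta_a^\top x-t_a)_+$ at time $1$ and zero otherwise. It is always safe.

Condition on the state $x_1$ of the new run, and suppose it lies in some $H_a$. With probability at least $1/2$, no roll-out visited $H_a$ at time $1$. The data then do not depend on $\sigma_a$, and any input violates $\mathcal Z_1$ for at least one of its two values. Averaging over the signs proves the first claim.

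The first claim bounds the lower limit above by $\alpha$. Theorems 1 and 3 bound it below by $\alpha$, on taking $F=\emptyset$, $\beta=1/R$ and the smallest sets $\hat{\mathcal Z}_k$. ∎

For polytopes one might hope to replace the exponential factor in Theorem 3 by a polynomial in $T$ and $\log R$. The next result rules this out.

**Theorem 5.** Let $n\ge3$ and let $w_k$ be uniform on $[-1,1]^n$. For every integer $m$ with $1\le m\le\min\{T-1,\sqrt{\log R}/6\}$,
$$\varepsilon^*(R,T)\ge\frac{2^m}{8R}.$$

*Proof.* Take $A=0$, $x_S=0$, $h=0$, $d=2$ and $Bu=(u^{(1)},u^{(2)},0,\dots,0)$. At all times we impose $\|x\|_\infty\le2$ and $\|u\|_\infty\le1$. Further constraints are added at times $0,\dots,m$.

*Step 1: a tree of constraints.* For a word $a\in\{-1,1\}^k$ with $k\le m$, let $\theta_a\in\mathbb R^2$ be the unit vector with angle
$$\frac\pi4+\frac14\sum_{j\le k}a_j2^{-j}.$$
Both of its coordinates are positive. Distinct words of length $k$ have angles differing by between $2^{-k-1}$ and $1/2$.

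Set $e_\emptyset=0$. For a word $a$ followed by a letter $b$, set
$$e_{ab}(x)=1-\theta_a^\top(x^{(1)}-1,\ x^{(2)}-1)+1-bx^{(3)}.$$
Then
$$e_{ab}(Bu+w)=1-\theta_a^\top u+\xi_{ab}(w), \tag{16}$$
where
$$\xi_{ab}(w)=\theta_a^\top(1-w^{(1)},\ 1-w^{(2)})+1-bw^{(3)}\ge0.$$
At each time $k<m$, impose
$$1-\theta_a^\top u\le24e_a(x)\qquad\text{for all }a\in\{-1,1\}^k. \tag{17}$$
By (16), every trajectory satisfying (17) obeys
$$e_a(x_m)\le S_a:=\sum_{k=1}^m24^{m-k}\xi_{a_1\dots a_k}(w_{k-1}),\qquad a\in\{-1,1\}^m. \tag{18}$$

*Step 2: a safe policy.* Put $\tau=4^{-m}/300$. Suppose $x=Bu+w$ with $\|u\|_2\le1$, so that every $e_a(x)\ge0$. If distinct words $a,a'$ of equal length have angle difference $\Delta$, then
$$\max\{e_a(x),e_{a'}(x)\}\ge\Delta^2/24\ge2\tau. \tag{19}$$
Indeed, if they have the same parent word, the average of the two values is at least $1$. Otherwise their parents have angle difference $\Delta'\ge2\Delta/3$, and (16) shows that the average is at least $1-\cos(\Delta'/2)\ge\Delta'^2/9$.

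At time $k<m$, the policy selects a word $a^*$ of length $k$ minimizing $e_a(x_k)$, and applies
$$u_k=\big(1-24\min\{e_{a^*}(x_k),\tau\}\big)\theta_{a^*}.$$
By induction, $\|u_k\|_2\le1$. For every word $a$ of length $k$,
$$24\min\{e_a(x_k),\tau\}\le1-\theta_a^\top u_k\le24e_a(x_k). \tag{20}$$
This is immediate for $a=a^*$. For any other word, at angle $\Delta$ from $a^*$, (19) gives
$$24\tau\le\Delta^2/3\le1-\cos\Delta\le1-\theta_a^\top u_k\le\Delta^2/2+24\tau\le24e_a(x_k).$$
Thus the policy satisfies (17). Applying (16) and (20) backwards along the prefixes of $a$ also shows that, under this policy,
$$e_a(x_m)<\tau\quad\Longrightarrow\quad e_a(x_m)=S_a. \tag{21}$$

*Step 3: rare events.* Suppose that at each of the $m$ steps, the first three disturbance coordinates are within $\tau24^{-m}$ of the values at which the corresponding $\xi$ vanishes. Then $S_a<\tau$. Hence
$$\Pr(S_a<\tau)\ge(96^{-m}/600)^{3m}\ge e^{-33m^2}\ge1/R.$$
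By continuity, there is $t_a\in(0,\tau]$ with $\Pr(S_a<t_a)=1/(2R)$. These $2^m$ events are disjoint, because $S_a+S_{a'}\ge2$ whenever $a\ne a'$.

*Step 4: hidden signs.* For independent uniform signs $\sigma_a$, impose at time $m$
$$\sigma_au^{(1)}\ge t_a-e_a(x)\qquad\text{for all }a\in\{-1,1\}^m. \tag{22}$$
The policy selects $a^*$ as before and applies
$$u_m=\big(\sigma_{a^*}(t_{a^*}-e_{a^*}(x_m))_+,\ 0\big),$$
followed by zero inputs. We have $|u_m^{(1)}|\le\tau$, and (19) gives $t_a-e_a(x_m)\le-\tau$ for $a\ne a^*$. So the policy is always safe.

By (21), a roll-out depends on $\sigma_a$ only if its disturbances satisfy $S_a<t_a$. With probability at least $1/2$, this happens in none of the $R$ roll-outs.

Suppose in addition that the new run has $S_a<t_a$. Either it violates (17), or (18) makes the right side of (22) positive for this $a$. In the second case its input violates (22) for at least one value of $\sigma_a$. Summing over the disjoint events gives a violation probability of at least $2^m\cdot\frac1{2R}\cdot\frac12\cdot\frac12$. ∎

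Theorems 1, 3 and 5 give the following conclusion. For uniform noise on a box, fixed $n\ge3$ and $\sqrt{\log R}\le T\le(\log R)^{O(1)}$,
$$\varepsilon^*(R,T)=\frac1R\exp\big((\log R)^{1/2+o(1)}\big).$$
The LMPC (5) attains this rate already with $N=1$.

**Remark 1.** The demonstrating policy can leave the sampled hulls far more often than the LMPC fails. We use a perturbed sphere, a standard example in the smoothed analysis of convex hulls [18].

Let $n\ge2$, $A=0$ and $B=I_n$. For small $r$, choose $L\asymp r^{-(n-1)/2}$ unit vectors $\theta_a$ with pairwise inner products at most $1-r$, and let $u_0$ be uniform among them. The half-space
$$\theta_a^\top x>1+\max_{w\in\mathcal W}\theta_a^\top w-r$$
is reached by $x_1$ only when $u_0=\theta_a$, and then with probability at least $r^n/C$. Take $r$ to be a large constant times $R^{-2/(3n-1)}$. Each half-space can then be shrunk to have probability exactly $1/(2R)$, and it contains no stored state with probability at least $1/2$. So a new $x_1$ misses the sampled hull with probability at least $L/(4R)\asymp R^{-2n/(3n-1)}$.

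If this distribution were imposed on the initial state, the construction of Theorem 4 would turn the same rate into a lower bound for every learner. Theorem 3 therefore does not extend to arbitrary random initial states.

## VI. Conclusions

We gave probability bounds for safety and non-increasing cost in sample-based LMPC, for known linear systems with a common initial state, convex data and log-concave disturbance densities bounded above and below. When the constraints are unknown, the optimal exponent is the one that governs the convex hull of the disturbances alone. For polytopes the failure probability is inversely proportional to the number of roll-outs up to a subpolynomial factor, and for boxes with $n\ge3$ and long enough tasks such a factor is necessary.

The results concern the number of roll-outs rather than computation. The constants depend on $n$, the number of nodes is a polynomial of high degree, and the labels in (4) are exact integrals. We have not analyzed the hyperplane fit used in [1]. Finding a small set of nodes with the same guarantee remains open.
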